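# When are score-based approval mechanisms optimal? An exact condition for distance-based falsification costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer without transfers decides whether to approve an agent whose only private information is a one-dimensional natural score. The agent can understate this score for free, or inflate it at a cost that is continuous and strictly increasing in the size of the inflation. We find the necessary and sufficient condition on this cost for a score-based mechanism to be optimal, among all mechanisms with reports and random score requests, for every score range, prior and gaming ability. The condition, *concave deterrence*, requires neither single crossing nor the triangle inequality. When it fails, random requests are strictly better in some problem with three types. A convex cost satisfies it exactly when marginal cost is log-concave. For such costs we derive the optimal rule for every prior with a positive density and a negative mean. Finally, with finitely many types, $n$ of them undeserving, general mechanisms earn at most $n+1$ times as much as score-based ones. For one convex cost the ratio reaches order $n/(\log n)^2$.

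**Keywords:** Mechanism design, Falsification, Score-based mechanisms, Randomization, Costly screening.

**JEL classification:** C72; D82.

## 1 Introduction

**Published rules and random requests.** A lender, a school or a benefits office typically announces how an applicant's score affects her chances, and then lets her choose what to submit. When scores can be inflated at a cost, a more elaborate procedure is available. The institution could ask for the true score, draw at random a score that the applicant must produce, and base its decision on both the report and the draw. We ask when this can improve on the published rule.

Perez-Richet and Skreta (2024), henceforth PS, introduce the framework for this question and give two partial answers. Their score-based principle (their Proposition 2) replaces a mechanism by a published rule, but assumes that its score requests are already deterministic. Their Propositions 3 and 4 derive score-based solutions to the approval problem for linear cost, and for quadratic cost under a monotone hazard rate.

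We settle the question for approval problems in which the cost depends on the size of the inflation. Sections 2 and 3 describe the setting. Section 4 contains the main result. Requiring an agent to inflate her score deters lower types from imitating her. Score-based mechanisms are optimal in every such problem *if and only if* the greatest attainable deterrence is concave in the cost she bears (Proposition 1). The condition holds for all subadditive costs, all power costs and a class of S-shaped costs. It fails for $x+x^3$, although it holds for both $x$ and $x^3$.

Section 5 solves the designer's problem for every convex cost that meets the condition and every positive density with a negative mean (Proposition 2). No hazard rate assumption is needed. For quadratic cost, the solution also supplies a term that is missing from the formula of PS when the upper bound on approval probabilities binds. Section 6 determines the worst-case loss from score-based mechanisms with finitely many types, up to a squared logarithm (Proposition 3).

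Understatement is free in our model. Remark 1 extends the optimality results to the two-sided costs of PS when requests are upward, as in their derivation, or when the score range extends at least as far above the designer's cutoff as below it.

### 1.1 Related literature

**Literature on costly falsification.** Perez-Richet and Skreta (2022) find optimal tests for a class of costs that satisfy a triangle inequality. Our construction starts from their idea of making deserving types falsify to a common high score. Triangle inequalities also underlie results of Kephart and Conitzer (2016) and Braverman and Garg (2020). Li and Qiu (2026) study many agents with linear costs.

**Literature on random recommendations.** The closest work is Li and Qiu (2025). Under weak single crossing and increasing certainty equivalents, they show that deterministic recommendations are welfare-optimal for implementing monotone allocations. They note that log-concave marginal cost implies their certainty-equivalent condition. They also give a partial converse and an extension to non-monotone allocations. Their model allows many agents and more general preferences than ours.

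For convex costs, our sufficiency argument is a variant of their certainty-equivalent argument, an idea that goes back to Maskin and Riley (1984). Our contribution is an exact condition for the approval problem, with a proof that needs no single crossing. For instance, $x^2/(1+x^2)$ meets our condition but violates both of their hypotheses and the triangle inequality. On lotteries in screening with transfers, see also Strausz (2006) and *Ironing without Concavity* (2026).

**Literature on nonlinear pricing.** Section 5 adapts the demand-profile method of Goldman, Leland and Sibley (1984) and Wilson (1993). Yang (2026) gives conditions under which that method is optimal among stochastic mechanisms with transfers. The lower bound in Section 6 uses geometrically scaled types, a device from the multi-good examples of Briest, Chawla, Kleinberg and Weinberg (2015) and Hart and Nisan (2019).

## 2 Model

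The agent's type is her natural score $t\in T=[\underline t,\bar t]$, where $\underline t<0<\bar t$. It is drawn from a Borel prior $F$. The designer earns $t$ from approval and $0$ from rejection. If type $t$ submits $a\in T$ and is approved with probability $q$, her payoff is
$$\gamma q-C(a-t).$$
Here $\gamma>0$ is her known gaming ability. Relative to PS, payoffs are multiplied by $\gamma$.

**Assumption 1 (Distance-based cost).** The function $C:\mathbb R\to\mathbb R_+$ is continuous, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.

We maintain this assumption, and call $(T,F,\gamma)$ an *approval problem*. We write
$$G(s)=\int_{(s,\bar t]}t\,dF(t)$$
for the value of approving exactly the types above $s$.

## 3 Canonical mechanisms

A *contract* is a pair $(a,q)\in T\times[0,1]$ of a requested score and an approval probability. Following Myerson (1982) and PS, a *mechanism* measurably assigns to each report a lottery over contracts. An agent who does not produce the requested score is rejected. Let $\mathbb E_t$ denote expectation under the lottery for report $t$, and put
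$$Q(t)=\mathbb E_t[q],\qquad U(t)=\mathbb E_t[\gamma q-C(a-t)].$$

**Incentive compatibility.** The agent may misreport and then walk away after seeing the request. We therefore require
$$U(t)\ge \mathbb E_{t'}\big[(\gamma q-C(a-t))^+\big]\qquad\text{for all }t,t'. \tag{IC}$$
The case $t'=t$ is obedience. Any finite menu of lotteries, offered with the right to walk away, induces a mechanism satisfying (IC). Let $V$ be the supremum of $\int tQ(t)\,dF(t)$ subject to (IC).

Our upper bounds on $V$ use only the weaker constraints
$$U(t)\ge0,\qquad U(s)\ge\mathbb E_t[\gamma q-C(a-s)]\quad\text{for }s<t, \tag{1}$$
while our constructions satisfy (IC). The results thus also hold if an agent who misreports cannot walk away, as in Section 5 of PS.

**Rules and menus.** A *score-based mechanism* consists of a rule $q:T\to[0,1]$ and a best response $a(t)$ for each type, both measurable. Let $V^S\le V$ be the designer's value over this class.

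Let $\mathcal R$ be the set of nondecreasing rules $q$ such that $\gamma q$ obeys the modulus of continuity of $C$ on $[\underline t-\bar t,\bar t-\underline t]$. By Arzelà–Ascoli, $\mathcal R$ is compact in the uniform norm. For a nonempty set $M$ of contracts, define
$$v_M(s)=\sup_{(a,p)\in M}\big(\gamma p-C(a-s)\big)^+,\qquad \gamma q_M(a)=\min\Big\{\gamma,\ \min_{s\in T}\,[v_M(s)+C(a-s)]\Big\}.$$
Part (a) of the next lemma is a version of the taxation principle.

**Lemma 1 (Regular rules).**

(a) The rule $q_M$ belongs to $\mathcal R$. If $(a,p)\in M$ gives type $t$ the payoff $v_M(t)$, then $q_M(a)=p$ and $a$ is a best response of $t$ to $q_M$.

(b) For fixed $T$ and $\gamma$, the value $V^S$ is attained and is upper semicontinuous in $F$ under weak convergence.

All proofs are in the appendix.

## 4 Score-based mechanisms

For real $d$ and $x$, let
$$D_d(x)=C(x+d)-C(x).$$
If a type inflates her score by $x$, a type lying $d$ below her must spend $D_d(x)$ more than she does to submit the same score. For $d>0$ and $k$ in the range of $C$, the greatest deterrence available at cost at most $k$ is
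$$\Phi_d(k)=\max\{D_d(x):x\ge0,\ C(x)\le k\}.$$
This function is continuous and nondecreasing.

**Definition 1 (Concave deterrence).** The cost $C$ has *concave deterrence* if $\Phi_d$ is concave for every $d>0$.

**Proposition 1 (Exact score-based principle).** The following are equivalent.

(i) The cost has concave deterrence.

(ii) In every approval problem, every incentive compatible mechanism is dominated type by type by a score-based mechanism. That is, there are a continuous nondecreasing rule $q$ and best responses $a(t)\ge t$ such that
$$q(a(t))\ge Q(t)\ \text{ for }t\ge0,\qquad q(a(t))\le Q(t)\ \text{ for }t<0. \tag{2}$$

(iii) $V^S=V$ in every approval problem whose prior has a positive density and a negative mean.

(iv) $V^S=V$ in every approval problem whose prior is supported on three types.

Statement (ii) gives $V^S=V$ for all priors. It also covers any value of approval to the designer that has the same sign as $t$.

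To prove sufficiency, we replace each negative type's lottery by a single contract, working from the top down. Without single crossing, the new contract might attract higher types. It might also require so much inflation that it deters distant lower types poorly. The next lemma caps the inflation so that neither problem arises.

**Lemma 2 (A cap on useful inflation).** Suppose $C$ has concave deterrence. For every $y\ge0$ there is $\hat y\in[0,y]$ such that, for all $x\in[0,\hat y]$ and $d\in\mathbb R$,
$$D_d(x)<D_d(y)\quad\Longrightarrow\quad x<\hat y,\quad d>0,\quad\text{and}\quad D_d(x)=\Phi_d(C(x)).$$

Suppose type $t$ is indifferent between an existing contract with inflation $y$ and a new one with inflation $x\le\hat y$. The inequality on the left says that type $t-d$ strictly prefers the new one. By the lemma, any such type lies below $t$ and is already deterred as much as the cost $C(x)$ permits. At the cap there is no such type.

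**Implications.** The condition is easy to check for the usual shapes of cost.

**Corollary 1.**

(a) Every cost that is subadditive on $[0,\infty)$ has concave deterrence.

(b) So does every cost that is continuously differentiable on $(0,\infty)$ and whose derivative, for some $x_0\in(0,\infty]$, is nondecreasing and log-concave on $(0,x_0)$ and nonincreasing afterwards.

(c) For a convex cost, score-based mechanisms are optimal in every approval problem if and only if $C$ is differentiable on $(0,\infty)$ with a log-concave derivative.

Part (a) includes all costs that are concave on $[0,\infty)$. Part (b) includes $x^r$ for $r\ge1$, $e^x-1$, $1-e^{-x^2}$ and $x^2/(1+x^2)$. Part (c) excludes $x+x^3$, because $\log(1+3x^2)$ is strictly convex near zero.

**Remark 1 (Costly understatement).** PS use the cost $C(|a-t|)$ and confine attention to requests $a\ge t$. The implication (i)$\Rightarrow$(ii) and Proposition 2 below hold for that cost under that restriction. They hold without the restriction if $|\underline t|\le\bar t$. Otherwise the restriction can entail a loss, even with linear cost. Appendix D proves these claims.

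### 4.1 Illustrative example: a kink in the cost

Let $C(x)=\max\{x,3x-4\}$ for $x\ge0$, let $\gamma=7$, and let the types be $-2$, $-1$ and $2=\bar t$. Then $\Phi_1(k)$ equals $1$ on $[0,1]$ and $2k-1$ on $[1,2]$, so concave deterrence fails.

Suppose the designer insists on approving type $2$ and rejecting type $-2$. Type $-1$ can earn $7-C(3)=2$ by submitting the top score. Under a score-based rule, her inflation $x$ and approval probability $q$ must therefore satisfy
$$2+C(x)\le 7q\le C(x+1).$$
This forces $x\ge3/2$ and $q\ge1/2$.

Now offer her an equal lottery between the contracts $(-1,1/7)$ and $(1,5/7)$. She earns $1$ or $3$, so she complies and expects $2$. Type $-2$ earns zero from either contract. The approval probability of type $-1$ falls to $3/7$.

## 5 Optimal approval rules: convex costs

Let $C$ be convex, and let $g$ be its right derivative, which vanishes on $(-\infty,0)$. We choose, for each score $b$, the type $s$ who is just willing to move past $b$. The rule must then have slope $g(b-s)/\gamma$ at $b$, and this increment in approval goes to the types above $s$. Attaching a multiplier $\lambda$ to the constraint $q(\bar t)\le1$ gives the following bound.

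**Lemma 3 (Score-by-score bound).** If $C$ is convex, then for every prior and every $\lambda\ge\max\{0,\mathbb E_F[t]\}$,
$$V^S\le\lambda+\frac1\gamma\int_{\underline t}^{\bar t}\ \sup_{s\in[\underline t,0]}\,(G(s)-\lambda)^+g(b-s)\,db .$$

If $\gamma\le C(\bar t)$, approving exactly the scores $a\ge C^{-1}(\gamma)$ achieves the first best. The next result treats the other case.

**Proposition 2 (Optimal rule).** Let $C$ be convex with a log-concave derivative on $(0,\infty)$. Let $F$ have a positive density $f$ and a negative mean, and let $\gamma>C(\bar t)$. Define $t_0<0$ by $G(t_0)=0$. There are $t_*\in[t_0,0)$ and a nondecreasing selection
$$\sigma(b)\in\operatorname*{arg\,max}_{s\in[t_*,\min\{b,0\}]}\ \big(G(s)-G(t_*)\big)\,g(b-s),\qquad b\in[t_*,\bar t], \tag{3}$$
such that the rule
$$q^*(a)=\frac1\gamma\int_{t_*}^{\max\{a,t_*\}}g(b-\sigma(b))\,db \tag{4}$$
satisfies $q^*(\bar t)\le1$, with equality if $t_*>t_0$. For any such pair $(t_*,\sigma)$, the rule $q^*$ with the best responses
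$$a^*(t)=\begin{cases}t&\text{for }t\le t_*,\\ \sup\{b:\sigma(b)<t\}&\text{for }t>t_*\end{cases}$$
is optimal among all mechanisms.

All positive types submit $\bar t$. Negative types pool where $\sigma$ jumps, so no separate ironing step is needed.

### 5.1 Linear cost

For $C(x)=x^+$ we get $\sigma(b)=\min\{b,0\}$. Hence $q^*(a)=(a-t_*)^+/\gamma$ with $t_*=\max\{t_0,\bar t-\gamma\}$. This is the mechanism in Proposition 3 of PS.

### 5.2 Quadratic cost

For $C(x)=(x^+)^2$, an interior maximizer $s$ in (3) at which $f$ is continuous satisfies
$$b=s-\frac{G(s)-G(t_*)}{s f(s)}.$$
Proposition 4 of PS gives this target without the term $G(t_*)$, which is the multiplier on $q(\bar t)\le1$. The two formulas agree only when $t_*=t_0$.

**Quadratic cost: uniform distribution.** Take their example, in which $F$ is uniform on $[-2,1]$. Then $G(s)=(1-s^2)/6$ and $t_0=-1$. With $r=-t_*$,
$$\sigma(b)=\frac{b-\sqrt{b^2+3r^2}}3,\qquad a^*(t)=\min\Big\{1,\frac{3t^2-r^2}{2t}\Big\}\quad\text{for }t\in(-r,0).$$
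Integrating (4) gives
$$\gamma q^*(1)=\frac{2+\sqrt{1+3r^2}}3+r^2\ln\frac{1+\sqrt{1+3r^2}}r .$$
The right side rises from $1$ to $\bar\gamma=\frac43+\ln3$ as $r$ goes from $0$ to $1$.

For $\gamma\ge\bar\gamma$ we have $r=1$ and $q^*(1)=\bar\gamma/\gamma$. For $1<\gamma<\bar\gamma$, the equation $q^*(1)=1$ determines $r<1$. The interior targets are then strictly below the targets $(3t^2-1)/(2t)$ of PS.

## 6 The value of random requests

Without concave deterrence, score-based mechanisms need not secure any fixed share of the optimum. This is so even for convex costs, which satisfy single crossing.

**Proposition 3 (Worst-case loss).**

(a) For any cost, if the prior has finite support with $n$ negative types, then $V\le(n+1)V^S$.

(b) There is a single convex cost such that, for every $n\ge2$, some approval problem with $n$ negative types, one positive type and a negative mean has
$$V\ \ge\ \frac{n}{384\,\lceil 8\ln n\rceil^2}\,V^S\ >\ 0 .$$

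## A Proof of Lemma 1

(a) The function $v_M$ is nonnegative, and it is continuous as the supremum of an equicontinuous family. Each function $a\mapsto v_M(s)+C(a-s)$ is nonnegative, nondecreasing and obeys the modulus of $C$. Hence $q_M\in\mathcal R$.

By construction, $q_M(a)\ge p$ for all $(a,p)\in M$, and $\gamma q_M(b)-C(b-t)\le v_M(t)$ for all $b,t$. If $(a,p)$ gives $t$ the payoff $v_M(t)$, both inequalities are equalities at $b=a$.

(b) Apply (a) to the graph of any rule. Every best response remains one and keeps its approval probability. So rules in $\mathcal R$ suffice.

Let $q\in\mathcal R$. If $a<t$ is a best response of $t$, then so is $t$ itself, and $q(t)=q(a)$. The set $B(q,t)$ of best responses in $[t,\bar t]$ is therefore nonempty, and it has a closed graph. Let $a_q(t)$ be its least element for $t<0$ and its greatest element for $t\ge0$. This selection is semicontinuous on each of the two ranges, hence Borel. Moreover,
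$$t\,q(a_q(t))=\max_{a\in B(q,t)}t\,q(a)$$
is bounded and upper semicontinuous in $(q,t)$. In particular, mixing over best responses cannot help the designer.

By the portmanteau theorem applied to $\delta_q\otimes F$, the integral of this function is upper semicontinuous in $(q,F)$. Maximizing over the compact set $\mathcal R$ proves (b). ∎

## B Proof of Lemma 2

We repeatedly use the identity
$$D_d(x+h)-D_d(x)=D_h(x+d)-D_h(x). \tag{5}$$
For $d>0$, let $m(d)$ be the least maximizer of $D_d$ on $[0,\infty)$, with $m(d)=\infty$ if there is none.

A concave nondecreasing function is strictly increasing until it reaches its supremum. Thus the running maximum $\Phi_d(C(x))$ of $D_d$ is strictly increasing up to $m(d)$. It follows that
$$D_d(x)=\Phi_d(C(x))\ \text{ and }\ D_d\text{ is strictly increasing, for }0\le x\le m(d). \tag{6}$$
On $(-\infty,0]$ we have $D_d(x)=C(x+d)$. So $D_d$ is nondecreasing everywhere to the left of $m(d)$, and a finite $m(d)$ maximizes $D_d$ on $\mathbb R$.

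**Step 1: $m(h)\le m(e)+e$ for all $h,e>0$.** Suppose $z=m(e)$ is finite. By (5),
$$D_h(z+e)-D_h(z)=D_e(z+h)-D_e(z)\le0.$$
So $D_h$ is not strictly increasing on $[0,z+e]$, and (6) gives the claim.

**Step 2: the cap.** Define
$$\hat y=\min\{x\in[0,y]:x=y\ \text{ or }\ x\ge m(y-x)\}.$$
The inequality $x<m(h)$ means that $D_h(z)>\max_{[0,x]}D_h$ for some $z$. This is an open condition in $(x,h)$, so the minimum exists. We claim that
$$D_d(y)\le D_d(\hat y)\qquad\text{for all }d\in\mathbb R. \tag{7}$$
This is trivial if $\hat y=y$. Otherwise put $h=y-\hat y$. For each $x\in[0,\hat y)$, the function $D_{y-x}$ is increasing on $[0,x]$. Letting $x\uparrow\hat y$ shows that $D_h$ is nondecreasing on $[0,\hat y]$, which is also true if $\hat y=0$. Since $m(h)\le\hat y$, the point $\hat y$ maximizes $D_h$ on $\mathbb R$. By (5),
$$D_d(y)-D_d(\hat y)=D_h(\hat y+d)-D_h(\hat y)\le0.$$

**Step 3: if $0\le x<\hat y$ and $d\le0$, then $D_d(y)\le D_d(x)$.** Put $h=y-x$. Since $x<m(h)$, we have $D_h(x+d)\le D_h(x)$. Now apply (5).

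**Step 4: if $d>0$ and $m(d)\le x<\hat y$, then $D_d(y)\le D_d(x)$.** Take any $w\in[x,\hat y)$ and put $z=w+d$. Since $w\ge m(z-w)$, the cap associated with $z$ satisfies $\hat z\le w$. Since $w<m(y-w)$, Step 1 gives $w<m(e)$ for all small $e>0$. For these $e$, apply (7) to $z$ and then use (6):
$$D_e(w+d)\le D_e(\hat z)\le D_e(w).$$
By (5), $D_d(w+e)\le D_d(w)$ for all small $e>0$.

The largest $w\in[x,\hat y]$ with $D_d(w)\le D_d(x)$ must therefore be $\hat y$. Together with (7), this proves the step.

Now let $x\in[0,\hat y]$ and $D_d(x)<D_d(y)$. Step 2 gives $x<\hat y$, Step 3 gives $d>0$, and Step 4 gives $x<m(d)$. Then (6) gives $D_d(x)=\Phi_d(C(x))$. ∎

## C Proof of Proposition 1

Statement (ii) implies (iii) and (iv) immediately. We prove that (i) implies (ii), and that (iii) and (iv) both fail when (i) does.

### Sufficiency

Fix a mechanism satisfying (1). Put $k(t)=\mathbb E_t[C(a-t)]$, so that $\gamma Q(t)=U(t)+k(t)$, and put $\bar p=\sup_{t\ge0}Q(t)$. No request exceeds $\bar t$, so (1) gives
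$$U(s)\ge\big(\gamma\bar p-C(\bar t-s)\big)^+\qquad\text{for }s<0. \tag{8}$$
For $d>0$ we have $D_d(x)\le\Phi_d(C(x))$ for every real $x$. By (1) and Jensen's inequality, whenever $t-d\in T$,
$$U(t-d)\ge U(t)-\mathbb E_t[D_d(a-t)]\ge U(t)-\Phi_d(k(t)). \tag{9}$$

**Finitely many negative types.** Fix a finite set of negative types and treat them in decreasing order. We build a finite menu $M$ while maintaining three properties.

1. Every nonnegative type and every treated type $t$ has a contract in $M$ that gives her $v_M(t)$ and whose approval probability satisfies (2).
2. $v_M(s)\le U(s)$ for every negative $s$ below all treated types.
3. Every score in $M$ exceeds every negative type that lies below all treated types.

Start with a single contract. If $C(\bar t)\ge\gamma$, take $(C^{-1}(\gamma),1)$. Otherwise take $(\bar t,\max\{\bar p,C(\bar t)/\gamma\})$. All nonnegative types weakly gain from this contract, so property 1 holds. Property 2 follows from (8), and property 3 is clear.

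Let $t$ be the next type and put $v=v_M(t)\le U(t)$. If $v=0$, add the contract $(t,0)$. This leaves $v_M$ unchanged and preserves the three properties.

If $v>0$, let $(t+y,p)\in M$ give $t$ the payoff $v$. Property 3 gives $y>0$. Let $x$ be the largest point of $[0,\hat y]$ with $C(x)\le k(t)$. Add the contract
$$(t+x,p'),\qquad \gamma p'=v+C(x).$$
Its score lies in $[t,t+y]\subset T$. It gives $t$ the payoff $v$, and $0\le\gamma p'\le U(t)+k(t)=\gamma Q(t)$.

For any real $d$, type $t-d$ earns $v-D_d(x)$ from the new contract and $v-D_d(y)$ from the old one. So $v_M(t-d)$ can rise only if $D_d(x)<D_d(y)$. In that case Lemma 2 gives $d>0$, $x<\hat y$ and $D_d(x)=\Phi_d(C(x))$. Since $x<\hat y$, we have $C(x)=k(t)$. By (9),
$$v-D_d(x)\le U(t)-\Phi_d(k(t))\le U(t-d).$$
Thus $v_M$ is unchanged at and above $t$, and stays at most $U$ below $t$. All three properties are preserved.

**All types.** Let $K_t$ be the set of rules in $\mathcal R$ under which type $t$ has a best response satisfying (2). Each $K_t$ is closed, because best responses have a closed graph and $T$ is compact. By the construction above and Lemma 1(a), any finitely many of these sets intersect. Compactness of $\mathcal R$ gives a rule $q\in\bigcap_{t\in T}K_t$. With the selection $a_q$ from Appendix A, this rule satisfies (ii).

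### Necessity

Suppose $\Phi=\Phi_d$ is not concave, and write $D=D_d$. By continuity, there are $k_1<k_2$ such that $\Phi$ lies strictly below its chord throughout $(k_1,k_2)$. Since $\Phi$ is nondecreasing, $\Phi(k_1)<\Phi(k_2)$. Choose $x_i\ge0$ with $C(x_i)\le k_i$ and $D(x_i)=\Phi(k_i)$. Then $x_1<x_2$.

Set $\gamma=C(x_2+d)$. Choose $y>x_2$ close enough to $x_2$ that
$$u:=\gamma-C(y)\in(\Phi(k_1),\Phi(k_2)).$$
Let $k^*=\min\{k:\Phi(k)\ge u\}$. The chord reaches the level $u$ strictly before $k^*$. So the lottery on $\{x_1,x_2\}$ with expected deterrence $u$ has expected cost below $k^*$. Slightly raising the weight on $x_2$ gives a random variable $X\in\{x_1,x_2\}$ with
$$\mathbb E[D(X)]>u,\qquad \gamma Q^\circ:=\mathbb E[C(X+d)]<u+k^*. \tag{10}$$
Note that $Q^\circ<1$, since $k^*\le C(x_2)<C(y)$.

**A mechanism with random requests.** Put $\bar t=y/2$, $t=-y/2$, $s=t-d$ and $\underline t=s-1$. Offer three options: rejection, the contract $(\bar t,1)$, and the lottery $(t+X,\,C(X+d)/\gamma)$.

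- Types at or below $s$ gain nothing from any contract, and take rejection.
- Type $t$ earns $D(X)>0$ after each draw. She expects more than the payoff $u$ of the top contract. So all types near $t$ choose the lottery and comply.
- Types near $\bar t$ choose the top contract, because the lottery pays at most $\gamma Q^\circ<\gamma$.

Let $F_N$ be the prior on $\{s,t,\bar t\}$ for which the weights $|z|F_N(\{z\})$ are in proportion $N:1:N$. Its mean is negative. In units of the weight of $t$, a mechanism earns $N(Q(\bar t)-Q(s))-Q(t)$. The one just described earns $N-Q^\circ$.

**Score-based mechanisms earn less.** Suppose a score-based mechanism earns at least $N-Q^\circ$. Then $Q(t)\le Q^\circ$, $Q(s)\le1/N$ and $Q(\bar t)\ge1-1/N$. Let $t+x$ be the score of type $t$. She does not imitate $\bar t$, and type $s$ does not imitate her, so
$$\gamma Q(t)-C(x)\ge u-\gamma/N,\qquad \gamma Q(t)-C(x+d)\le\gamma/N .$$
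Hence $D(x)\ge u-2\gamma/N$ and $C(x)\le\gamma Q^\circ-u+\gamma/N$. For large $N$ this gives
$$\Phi(\gamma Q^\circ-u+\gamma/N)\ge u-2\gamma/N.$$
But (10) implies $\Phi(\gamma Q^\circ-u)<u$, so this inequality fails for all large $N$. Fix such an $N$. Since $V^S$ is attained, it is strictly below the payoff of our menu. Thus (iv) fails.

**Densities.** Spread each atom of $F_N$ uniformly over an interval of length $\varepsilon$ to its left. Mix the result with the uniform distribution on $T$, giving the latter weight $\varepsilon$. This prior has a positive density and, for small $\varepsilon$, a negative mean. As $\varepsilon\to0$, the payoff of our menu converges to its payoff under $F_N$, by the three observations above. Lemma 1(b) then gives $V^S<V$ for small $\varepsilon$. Thus (iii) fails. ∎

## D Proofs of Corollary 1 and Remark 1

**Corollary 1.** (a) Subadditivity gives $D_d(x)\le C(d)=D_d(0)$, so $\Phi_d$ is constant.

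(b) Write $g=C'$. It is positive on $(0,\infty)$, because it is single-peaked and $C$ is strictly increasing. The derivative of $D_d(x)$ with respect to $C(x)$ is $g(x+d)/g(x)-1$. Where $x+d\le x_0$, it is nonincreasing by log-concavity. Where $x\le x_0\le x+d$, it is nonincreasing because the numerator falls and the denominator rises. Where $x\ge x_0$, it is nonpositive. So $D_d$ is concave in $C$ while it rises and never rises again. Its running maximum $\Phi_d$ is concave.

(c) Sufficiency is (b) with $x_0=\infty$, together with Proposition 1. For necessity, Proposition 1 gives concave deterrence. Convexity makes $D_d$ nondecreasing, so $D_d=\Phi_d\circ C$ on $[0,\infty)$. Let $g$ be the right derivative of $C$. Concavity of $\Phi_d$ makes $g(x+d)/g(x)$ nonincreasing in $x>0$, for every $d>0$. Thus $\log g$ is midpoint concave. Being monotone, it is concave and hence continuous on $(0,\infty)$. So $C$ is differentiable there. ∎

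**Remark 1.** The sufficiency proof uses the original mechanism only through (8), (9) and $\gamma Q=U+k$. With cost $C(|a-t|)$, put $k(t)=\mathbb E_t[C(|a-t|)]$.

If requests are upward, (8) and (9) are unchanged. Suppose instead that $|\underline t|\le\bar t$. Then $|a-s|\le\bar t-s$ for all $s<0$ and $a\in T$, which gives (8). For a request $a<t$,
$$C(|a-t+d|)-C(|a-t|)\le C(d)=\Phi_d(0)\le\Phi_d(C(|a-t|)),$$
so (9) holds too.

In both cases the mechanism is dominated by a score-based mechanism of our model. That mechanism, like the one in Proposition 2, has $a(t)\ge t$. Both therefore remain incentive compatible when understatement is costly.

For the last claim, take the cost $|a-t|$, the range $T=[-L,1]$, $\gamma=L+1$ and a density proportional to $e^{t/2}$. As $L\to\infty$, the mean tends to $-1$ and the second moment stays bounded. With upward requests, (8) bounds the designer's payoff by
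$$\bar p\,\mathbb E_F[t]+\frac1\gamma\mathbb E_F\big[|t|(1+|t|)\big],$$
so the value tends to zero.

Under the rule $q(a)=(1-a)/\gamma$, every score $a\le t$ is a best response of $t$. Let positive types submit $-L$ and the other types submit their natural scores. Positive types are approved for sure, and the loss on negative types is $O(1/\gamma)$. The payoff thus tends to the strictly positive first-best value. ∎

## E Proof of Lemma 3

Fix a score-based mechanism with strategy $a(\cdot)$. By Lemma 1(a), we may replace its rule by $q=q_M$, where $M$ is the graph of the original rule. Then $v_M$ is the agent's indirect utility. Since $C$ is convex, $q$ is Lipschitz. Put $H(b)=\int t\,\mathbf 1\{a(t)>b\}\,dF(t)$. By Fubini's theorem, the designer earns
$$q(\underline t)\,\mathbb E_F[t]+\int q'(b)H(b)\,db\ \le\ \lambda+\int q'(b)\,(H(b)-\lambda)^+db .$$
The inequality uses $q'\ge0$ and $q(\underline t)+\int q'=q(\bar t)\le1$.

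Take an interior $b$ with $q'(b)>0$. Then $q(b)<1$, so $\gamma q(b)=v_M(s)+C(b-s)$ for some $s$. That is, $b$ is a best response of some type. Let $s$ be the largest such type. Her first-order condition to the right gives $\gamma q'(b)\le g(b-s)$.

Every type $t>s$ has $a(t)>b$. Otherwise, with $a=a(t)\le b$, convexity would give
$$C(b-t)-C(a-t)\le C(b-s)-C(a-s)\le\gamma q(b)-\gamma q(a),$$
and $b$ would be a best response of $t$.

If $s\le0$, it follows that $H(b)\le G(s)$, because the remaining types contribute nonpositively. If $s>0$, then $H(b)\le G(0)$ and $g(b-s)\le g(b)$. In either case, with $s'=\min\{s,0\}$,
$$\gamma q'(b)\,(H(b)-\lambda)^+\le(G(s')-\lambda)^+g(b-s').$$
Integrating proves the lemma. ∎

## F Proof of Proposition 2

The function $G$ is continuous and strictly increasing on $[\underline t,0]$, with $G(\underline t)<0<G(0)$. So $t_0$ is well defined. The function $g$ is continuous on $[0,\infty)$.

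For $\tau\in[t_0,0]$ and $b\in[\tau,\bar t]$, let $\underline\sigma_\tau(b)$ and $\overline\sigma_\tau(b)$ be the least and greatest maximizers of
$$\psi(b,s)=(G(s)-G(\tau))\,g(b-s)\qquad\text{over }s\in[\tau,\min\{b,0\}].$$

**Monotonicity.** If $\tau=0$ or $b=\tau$, the only feasible point is $\tau$. Otherwise the maximum is positive. Suppose then that $s$ is a maximizer at $b$ and that $s'<s$ is a maximizer at $b'>b$. Both points are feasible at both scores. The numbers $b-s'$ and $b'-s$ lie between $b-s$ and $b'-s'$, and the two pairs have the same sum. Log-concavity gives
$$\psi(b,s')\,\psi(b',s)\ge\psi(b,s)\,\psi(b',s')>0 .$$
Hence $s'$ is also a maximizer at $b$, and $s$ is one at $b'$. Both extreme selections are therefore nondecreasing.

**The cutoff.** Define
$$L^-(\tau)=\int_\tau^{\bar t}g(b-\overline\sigma_\tau(b))\,db\ \le\ L^+(\tau)=\int_\tau^{\bar t}g(b-\underline\sigma_\tau(b))\,db .$$
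The integrands are uniformly bounded. By Berge's theorem and Fatou's lemma, $L^-$ is lower semicontinuous and $L^+$ is upper semicontinuous. Also $L^\pm(0)=C(\bar t)<\gamma$. Let $t_*$ be the least $\tau\in[t_0,0]$ with $L^-(\tau)\le\gamma$.

If $t_*=t_0$, take $\sigma=\overline\sigma_{t_0}$. Otherwise $L^+>\gamma$ to the left of $t_*$, so $L^+(t_*)\ge\gamma$ and $t_*<0$. Let $\sigma$ equal $\underline\sigma_{t_*}$ up to a score $\beta$ and $\overline\sigma_{t_*}$ above it. This selection is nondecreasing. As $\beta$ moves across $[t_*,\bar t]$, the number $\gamma q^*(\bar t)$ moves continuously from $L^-(t_*)$ to $L^+(t_*)$. Some $\beta$ therefore gives $q^*(\bar t)=1$.

**Incentives.** Take any pair $(t_*,\sigma)$ as in the statement. For almost every $b$, the marginal payoff of type $t$ is $-g(b-t)$ if $b<t_*$, and $g(b-\sigma(b))-g(b-t)$ if $b>t_*$. Since $g$ and $\sigma$ are nondecreasing, it is nonnegative below $a^*(t)$ and nonpositive above. Thus $a^*(t)$ is a best response. Also $a^*(t)\ge t$, because $\sigma(b)\le b$.

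**Optimality.** Put $\lambda=G(t_*)\ge0$. Type $t$ is approved with probability
$$\frac1\gamma\int_{t_*}^{\bar t}\mathbf 1\{\sigma(b)<t\}\,g(b-\sigma(b))\,db.$$
The designer therefore earns
$$\frac1\gamma\int_{t_*}^{\bar t}G(\sigma(b))\,g(b-\sigma(b))\,db=\lambda q^*(\bar t)+\frac1\gamma\int_{t_*}^{\bar t}\big(G(\sigma(b))-\lambda\big)\,g(b-\sigma(b))\,db .$$
Either $\lambda=0$ or $q^*(\bar t)=1$, so the first term on the right equals $\lambda$. In Lemma 3, types $s<t_*$ and types $s>b$ contribute zero to the supremum. By (3), the displayed payoff thus equals the bound in that lemma, and so equals $V^S$. Corollary 1(c) gives $V^S=V$. ∎

## G Proof of Proposition 3

**(a)** Let $s_1>\dots>s_n$ be the negative types. Given a mechanism, put $P_0=\bar p$ and $P_j=\min\{P_{j-1},Q(s_j)\}$. Its payoff is at most
$$P_0G(0)+\sum_j s_jF(\{s_j\})P_j=\sum_jG(s_j)(P_{j-1}-P_j)+P_n\,\mathbb E_F[t]. \tag{11}$$
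Inequality (8) holds for every cost, and gives
$$0\le P_{j-1}-P_j\le\theta_j:=\min\{1,C(\bar t-s_j)/\gamma\}.$$
Consider the rule that approves with probability $\theta_j$ at scores of at least $s_j+C^{-1}(\gamma\theta_j)$, and rejects otherwise. It is a best response for exactly the types above $s_j$ to qualify, so $V^S\ge G(s_j)\theta_j$. Constant rules give $V^S\ge\max\{0,\mathbb E_F[t]\}$. Each of the $n+1$ terms on the right of (11) is thus at most $V^S$.

**(b) The cost.** Choose pairwise disjoint sets $I_n$ of positive integers with $|I_n|=n$, one for each $n\ge2$. For a given $n$, put $\ell=\lceil8\ln n\rceil$ and $x_i=(2i-1)/(2\ell)$ for $i=1,\dots,\ell$.

We use the Gilbert–Varshamov greedy argument. By Hoeffding's inequality, a sum of $\ell$ fair bits is at most $\ell/4$ with probability at most $e^{-\ell/8}\le1/n$. We can therefore pick, one at a time, $n$ subsets of $\{1,\dots,\ell\}$ whose pairwise symmetric differences have more than $\ell/4$ elements. Label them $(w_j)_{j\in I_n}$ in nondecreasing order of size. Then
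$$|w_j\setminus w_k|\ge\ell/8\qquad\text{for }k<j\text{ in }I_n. \tag{12}$$

For $j\in I_n$ and $b\in[0,1)$, define
$$g(j+b)=2^j\Big(1+\tfrac1\ell\,\big|\{i\in w_j:x_i\le b\}\big|\Big).$$
For integers $j\ge0$ outside all the sets $I_n$, put $g(j+b)=2^j$. Then $g$ is nondecreasing and $g(x)\le2^{x+1}$. So $C(x)=\int_0^{x^+}g$ is convex. Type $-j$, with $j\in I_n$, pays for a score $a\in[0,1]$ the amount
$$C(j)+2^j\Big(a+\frac1\ell\sum_{i\in w_j}(a-x_i)^+\Big). \tag{13}$$

**The problem.** Fix $n$ and let $J=\max I_n$. Take $T=[-J,1]$ and $\gamma=2^J+C(J+1)$. For $j\in I_n$, give type $-j$ probability $\eta2^{-j}/j$. Give type $1$ probability $\eta\sum_{j\in I_n}2^{-j}$. Here $\eta$ is a normalizing constant. The mean is zero.

**Score-based mechanisms.** Let $s\le0$ and $j=\lceil-s\rceil$. Since the mean is zero,
$$G(s)=\eta\sum_{i\in I_n,\,i\ge j}2^{-i}\le\eta2^{1-j}.$$
Also $g(b-s)\le2^{b+j+1}$. Lemma 3 with $\lambda=0$ gives
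$$V^S\le\frac{4\eta}\gamma\int_{-\infty}^12^b\,db<\frac{12\eta}\gamma .$$
The threshold rule from (a), applied to the highest negative type, shows that $V^S>0$.

**Random requests.** Put $\delta=1/(32\ell^2)$. Offer the contract $(1,1)$ and, for each $k\in I_n$, the following option. Draw $i$ uniformly from $\{1,\dots,\ell\}$. If $i\in w_k$, request $x_i$. Otherwise request $x_i\pm1/(2\ell)$ with equal probabilities. Approve a complying agent with probability $1-2^k\delta/\gamma$. By the choice of $\gamma$, no type ever gains from walking away.

Every option requests a score with mean $1/2$. The function $(a-x_i)^+$ is affine on each cell $[(i'-1)/\ell,\,i'/\ell]$ with $i'\ne i$. Its expectation under option $k$ is therefore a number independent of $k$, plus $\mathbf 1\{i\notin w_k\}/(4\ell^2)$. By (12) and (13), for $k<j$, the expected cost to type $-j$ of option $k$ exceeds that of option $j$ by
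$$2^j\,\frac{|w_j\setminus w_k|}{4\ell^3}\ge2^j\delta .$$
Option $k$ raises her approval payoff by only $(2^j-2^k)\delta$, so she strictly prefers option $j$. She also prefers option $j$ to $(1,1)$, which costs at least $2^{j-1}$ more and adds only $2^j\delta$.

Type $-j$ thus chooses some option $k\ge j$, and $1-Q(-j)\ge2^j\delta/\gamma$. Type $1$ chooses $(1,1)$. Hence
$$V\ge\sum_{j\in I_n}\eta2^{-j}\big(1-Q(-j)\big)\ge\frac{\eta n\delta}\gamma>\frac n{384\,\ell^2}\,V^S>0 .$$
Both values are continuous in the probabilities of the $n+1$ types. Moving a little mass from type $1$ to type $-J$ makes the mean negative and preserves the strict inequalities. ∎
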